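# The Price of Adaptive Sampling in Testing Conditional Independence on Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-based tests for conditional independence, such as the SCI test of Marx and Vreeken, raise two hopes: that they need few samples, and that they stay reliable when the data is sampled adversarially. We determine how far any test can fulfil both when the adversary controls the conditioning variable.

We require control of the type I error when each value of $Z$ is chosen from the past observations by an unknown rule, and power on i.i.d. data with conditional mutual information at least $\epsilon$, where $\epsilon\le 1/10$. We prove that every such test needs $\Omega(|\mathcal Z|\ln|\mathcal X|\ln|\mathcal Y|/\epsilon)$ samples. For all domain sizes, and up to constant factors in the sample size and in $\epsilon$, the optimal sample size is this term plus the optimal sample size for i.i.d. data. If $|\mathcal X||\mathcal Y|\to\infty$ and $|\mathcal Z|$ outgrows every power of $|\mathcal X||\mathcal Y|\ln(1/\epsilon)$, the optimal sample size is $(1+o(1))\,|\mathcal Z|\ln|\mathcal X|\ln|\mathcal Y|/\epsilon$.

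## 1 Introduction

Constraint-based causal discovery decides on edges by testing whether $X\perp\!\!\!\perp Y\mid Z$. The domain of $Z$ grows exponentially with the number of conditioning variables, so it matters greatly how the sample complexity of a test depends on $|\mathcal Z|$.

Marx and Vreeken (2019) proposed SCI, which compares the code length of $X$ given $Z$ with that of $X$ given $Z$ and $Y$. Their simulations suggest a sub-linear sample complexity, of order at most $|\mathcal X||\mathcal Y|^{2/3}|\mathcal Z|$. They also point to two benefits of compression: significance can be derived from the no-hypercompression inequality, and the test should cope with adversarially sampled data.

In this paper, we ask how few samples a test can use if it has to withstand an adversary. Marx and Vreeken do not define one, so we choose a weak one. It decides which value of $Z$ is observed next, but it can neither alter nor delete an observation. Such feedback is common. If $Z$ identifies a patient, for instance, the next visit may depend on the patient and on the earlier outcomes.

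As an example, let $Z$ be uniform on a million values, and let $X$ and $Y$ be fair coins that agree with probability $3/4$, regardless of $Z$. With $45\,000$ samples the dependence seems obvious. We will see, however, that such a sample can be reproduced up to total variation $0.002$ from coins that are independent given $Z$, merely by choosing which values of $Z$ to revisit.

For i.i.d. data, much is known. Canonne et al. (2018) showed that $\Theta(|\mathcal Z|^{6/7})$ samples are necessary and sufficient for binary $X,Y$ and a constant gap. Seyfried et al. (2025) gave upper bounds in terms of conditional mutual information (CMI), again sub-linear in $|\mathcal Z|$. For adaptively collected data, Nair and Janson (2023) give exact tests when the sampling rule is known. Two impossibility results are closest to our work. Shah and Peters (2020) show that dependence can be hidden in a continuous $Z$, whose values never repeat. Khamaru et al. (2021) show that adaptive sampling inflates the error of estimating a single regression coefficient by a factor that grows with the dimension (see also Lin et al., 2023).

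We show that, for $\epsilon\le1/10$, the price of adaptive sampling is the additive term

$$\Phi=\frac{|\mathcal Z|\,\ln|\mathcal X|\,\ln|\mathcal Y|}{\epsilon}.$$

Every test needs $\Omega(\Phi)$ samples. Conversely, a constant multiple of $\Phi$ plus the i.i.d. sample complexity at gap $\epsilon/4$ always suffices. When $|\mathcal X||\mathcal Y|$ is large and $|\mathcal Z|$ exceeds a large power of $|\mathcal X||\mathcal Y|\ln(1/\epsilon)$, the sample complexity is asymptotic to $\Phi$, with constant one. The lower bound rests on the fact that even a deterministic dependence, present for almost all values of $Z$, can be forged until each value has been seen about $\ln\max\{|\mathcal X|,|\mathcal Y|\}$ times.

Our results are theoretical. The proofs of three technical lemmas are in the appendix.

## 2 Conditional Independence Testing under Adaptive Sampling

In this section, we fix the notation, define the testing problem, and relate it to SCI.

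Let $k=|\mathcal X|$, $l=|\mathcal Y|$ and $m=|\mathcal Z|$, all at least $2$. The problem is symmetric in $X$ and $Y$, so we assume $k\le l$. Information is measured in nats, and $0<\epsilon\le1/10$. We fix an error probability $\delta\in(0,1/4]$, on which all constants may depend. We call a value $z$ a *stratum*, and an observation with $Z=z$ a *visit* to it.

**Definition 1.** *A random sequence $(X_t,Y_t,Z_t)_{t\le n}$ is an* adaptive null *if there are distributions $p_z$ on $\mathcal X$ and $q_z$ on $\mathcal Y$ such that, for every $t$,*

$$\Pr(X_t=x,\,Y_t=y\mid Z_t=z,\ \text{all earlier observations})=p_z(x)\,q_z(y).$$

The law of $Z_t$ given the past is unrestricted. An i.i.d. sample with $X\perp\!\!\!\perp Y\mid Z$ is a special case.

Tests may be randomized. The *level* of a test is the supremum of its rejection probability over adaptive nulls. Its *power* against a distribution $P$ is its rejection probability on an i.i.d. sample from $P$. We write $I(P)$ for $I(X;Y\mid Z)$ under $P$.

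**Definition 2.** *A test is* robust *if its level is at most $\delta$. We write $n^*(\epsilon)$ for the least sample size at which some robust test has power at least $1-\delta$ against every $P$ with $I(P)\ge\epsilon$. We write $n^*_{\rm iid}(\epsilon)$ for the same quantity when the type I error is bounded by $\delta$ only on i.i.d. nulls.*

Clearly, $n^*\ge n^*_{\rm iid}$. Result 2 of Seyfried et al. (2025) implies that, for an absolute constant $a$,

$$n^*_{\rm iid}(\epsilon)=O\!\left(\frac{kl\,m^{7/8}}{\epsilon}\,\ln^a\frac{klm}{\epsilon}\right).\tag{1}$$

### 2.1 Link to Stochastic Complexity

Robustness comes naturally to compression. The factorized SCI statistic is $n\hat I(X;Y\mid Z)$ minus a non-negative penalty, where $\hat I$ is the plug-in estimate. The following is a standard use of no-hypercompression (Grünwald, 2007; Wasserman et al., 2020).

**Proposition 1.** *Let $d=klm$. The test that rejects if $\mathit{SCI}>d\ln(e(1+n/d))+\ln(1/\delta)$ is robust.*

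**Proof:** Let $Q$ be the probability that Laplace's rule assigns to $X_1,\dots,X_n$ when it is run separately for each pair $(y,z)$. The rule is sequential, so $E=Q/\prod_t p_{Z_t}(X_t)$ has mean at most one under every adaptive null. With $n_{yz}$ the frequency of $(y,z)$,

$$\prod_t p_{Z_t}(X_t)\le e^{-n\hat H(X\mid Z)},\qquad Q\ge e^{-n\hat H(X\mid Y,Z)}\Big/\prod_{y,z}\binom{n_{yz}+k-1}{k-1}.$$

The last product is at most the number of count tables with total $n$, and hence at most $(e(1+n/d))^d$. Since $\mathit{SCI}\le n\hat I$, a rejection implies $E>1/\delta$. Markov's inequality gives the claim. $\square$

In particular, the rule $\mathit{SCI}/n>\epsilon/2$ is robust once $n$ exceeds a large multiple of $klm\ln(1/\epsilon)/\epsilon$. The same martingale argument makes every test robust that certifies its rejections by comparing a sequential code with the maximum likelihood under the null. The lower bound in the next section therefore covers all such tests.

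## 3 Forging Dependence

We construct adaptive nulls that imitate i.i.d. samples from dependent distributions. We first reduce the task to a single stratum, and then solve it for large domains.

### 3.1 Forgeable Priors

We give the visits to a stratum times $0=t_0<t_1<t_2<\dots\le1$ and outcomes $w_i=(x_i,y_i)$. We write $w^j=(w_1,\dots,w_j)$, and $R(w^j)=\prod_iR(w_i)$ for a distribution $R$ on $\mathcal X\times\mathcal Y$.

The $j$-th *prefix density* is the density of the event that there are at least $j$ visits and the first $j$ are $(t^j,w^j)$. These densities determine the law of the process, because the density of stopping after $j$ visits is the $j$-th prefix density minus the marginal of the next one. For a Poisson process of rate $\lambda$ with i.i.d. outcomes from $R$, the prefix density is $\lambda^je^{-\lambda t_j}R(w^j)$.

**Definition 3.** *A prior $\nu$ on pairs $(\lambda,R)$ is* forgeable *if there are a random type $\theta$, product distributions $r_\theta=p_\theta\otimes q_\theta$, and measurable functions $W_j(\theta;t^j,w^{j-1})>0$ with $W_0=1$, such that*

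$$\int_{t_j}^1W_{j+1}(\theta;t^{j+1},w^j)\,dt_{j+1}\le W_j(\theta;t^j,w^{j-1})\qquad(j\ge0),\tag{2}$$

$$\mathbb E_\theta\big[W_j(\theta;t^j,w^{j-1})\,r_\theta(w^j)\big]=\mathbb E_\nu\big[\lambda^je^{-\lambda t_j}R(w^j)\big]\qquad(j\ge1).\tag{3}$$

The functions $W_j$ describe a sampling rule in the way that realization plans describe strategies in games (von Stengel, 1996). It is essential that $W_j$ does not depend on $w_j$.

**Lemma 1.** *Let $(\lambda_z,R_z)$, $z<m$, be independent draws from a forgeable prior. Let $\lambda_m\ge0$ be fixed and let $R_m$ be a fixed point mass. Set $L=\sum_z\lambda_z$ and $P(x,y,z)=\lambda_zR_z(x,y)/L$. If $L\ge n'>n$ almost surely, then every test of level $\alpha$ on $n$ samples satisfies*

$$\mathbb E[\text{power against }P]\le\alpha+\frac{n'}{(n'-n)^2}.$$

**Proof:** Give each stratum $z<m$ an independent type $\theta_z$. After its $j$-th visit, the stratum draws its next visit time from the density $W_{j+1}/W_j$, and stops with the remaining probability. This is possible by Eq. (2). At each visit, the outcome is a fresh draw from $r_{\theta_z}$. Stratum $m$ is visited at Poisson times of rate $\lambda_m$, with outcomes from $R_m$. We merge all visits in the order of time and discard the times.

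Given its type, a stratum $z<m$ has prefix densities $W_j\,r_{\theta_z}(w^j)$. By Eq. (3), after averaging over the types, the merged sequence therefore has the law of $\mathrm{Poi}(L)$ i.i.d. draws from the random distribution $P$.

Now fix the types. The next stratum is always determined before its outcome is drawn, and this outcome has a fixed product law. Hence the first $n$ observations, padded if necessary with fresh visits to stratum $1$, form an adaptive null. The test rejects them with probability at most $\alpha$.

Padding occurs with probability at most $\Pr(\mathrm{Poi}(n')<n)$, which we bound by Chebyshev's inequality. $\square$

**Example 1.** Let $x,y\in\{-1,1\}$, let $\theta$ be uniform on $\{-1,1\}$, and set

$$r_\theta(x,y)=\tfrac14\Big(1+\tfrac{\theta x}{\sqrt2}\Big)\Big(1+\tfrac{\theta y}{\sqrt2}\Big),\qquad R(x,y)=\mathbb E_\theta\, r_\theta(x,y)=\tfrac14\Big(1+\tfrac{xy}2\Big).$$

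Under $R$, the coins agree with probability $3/4$, and their mutual information exceeds $1/10$. For $s=1/20$, define

$$W_j=s^je^{-st_j}\prod_{i<j}\frac{R(w_i)}{r_\theta(w_i)}.$$

Eq. (3) holds for the point mass at $(s,R)$. Eq. (2) holds because $R/r_\theta<18$ and $18(1-e^{-s})<1$. In words, a stratum is more likely to be revisited after an outcome that is unusual for its type, which cancels what the outcome revealed about the type.

With $m-1=10^6$ and $\lambda_m=0$ we obtain the example of the introduction. If we instead choose $\lambda_m$ such that $L=(m-1)/(200\epsilon)$, then $I(P)\ge\epsilon$. For $1\le n\le L/10$, Lemma 1 with $n'=10n$ bounds the power of a robust test by $\delta+1/8$. Thus, for all domain sizes,

$$n^*(\epsilon)>\frac{m-1}{2000\,\epsilon}.\tag{4}$$

### 3.2 Forging a Functional Dependence

In Example 1, most strata are never visited. We now imitate a far stronger dependence with about $\ln l$ visits per stratum.

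We use $k_0\le k$ of the values of $X$. For a uniformly random function $f\colon\mathcal Y\to\{1,\dots,k_0\}$, let $R_f$ be the law of $(f(Y),Y)$ with $Y$ uniform. On average, it differs from the uniform product law by

$$D(w^j)=\mathbb E_f\,R_f(w^j)-(k_0l)^{-j}.$$

This vanishes unless a value of $Y$ repeats. As in lower bounds for i.i.d. data (Canonne et al., 2018), we add strata that only contribute noise. Ours have Dirichlet distributed marginals, so repeats are frequent in them. The new step is to produce $D$ exactly, by slightly changing when these strata are revisited.

Let $p\sim\mathrm{Dir}(\gamma/k_0,\dots,\gamma/k_0)$ and $q\sim\mathrm{Dir}(\gamma/l,\dots,\gamma/l)$ be independent. Set $r=p\otimes q$ and $M_\gamma(w^j)=\mathbb E\,r(w^j)$. The first lemma says that we can steer the law of the next outcome without seeing that outcome.

**Lemma 2.** *For every function $\varphi(w^j)$ there is a function $g(p,q;w^{j-1})$, linear in $\varphi$, such that $|g|\le4(\gamma+j)^2\max|\varphi|$ and*

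$$\mathbb E\big[g(p,q;w^{j-1})\,r(w^j)\big]=\varphi(w^j)\,M_\gamma(w^j)\quad\text{for all }w^j.$$

The second lemma bounds the amount of steering that we need.

**Lemma 3.** *Let $s\ge1$, $j\ge2$ and $\kappa_j=\min\{j^2s^2/l,\ k_0\}$. Then*

$$|D(w^j)|\le e^{2j/s}\max\{\kappa_j,\kappa_j^j\}\,M_{js}(w^j).$$

Both proofs are in the appendix. Together, the lemmas give our lower bound.

**Theorem 1.** *For every $\eta\in(0,1)$ there is an $l_0$ such that the following holds for all $l\ge l_0$, $2\le k\le l$, $m\ge2$ and $\epsilon\le1/10$. If a test of level $\alpha$ uses*

$$n\le(1-\eta)\,\frac{(m-1)\ln k\,\ln l}{\epsilon}$$

*samples, then its power is at most $\alpha+\eta$ against some $P$ with $I(P)\ge\epsilon$.*

**Proof:** Set $\xi=\eta/4$, $s=(1-\xi)\ln l$ and $k_0=\min\{k,\lfloor l/\ln^6l\rfloor\}$. All limits refer to $l\to\infty$ and are uniform in $k$, $m$ and $\epsilon$. We may assume $s\ge100$.

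*The prior.* For $j\ge2$, define

$$\beta_j=\frac1{sj^3},\qquad \mu_j=\begin{cases}s&\text{if }j\le100s,\\ j/2&\text{if }j>100s,\end{cases}\qquad \beta=\sum_{j\ge2}\beta_j\le\frac1s.$$

With probability $\beta_j$, a stratum is of *class* $j$. It then has rate $\mu_j$ and outcome law $p\otimes q$, drawn as above with $\gamma=js$. With probability $1-\beta$, it has rate $s$ and outcome law $R_f$. This defines $\nu$. The type $\theta$ is drawn in the same way, except that the uniform law on $\{1,\dots,k_0\}\times\mathcal Y$ replaces $R_f$.

*The sampling rule.* For a type with rate $\lambda$, we set

$$W_j=\lambda^je^{-\lambda t_j}(1+g_j).$$

Here $g_j=0$ unless the type is of class $j$. For class $j$, we take $g_j$ from Lemma 2 with

$$\varphi(w^j)=\frac{(1-\beta)\,s^je^{-st_j}}{\beta_j\,\mu_j^je^{-\mu_jt_j}}\cdot\frac{D(w^j)}{M_{js}(w^j)}.$$

Without the terms $g_j$, the right side of Eq. (3) minus its left side would be $(1-\beta)s^je^{-st_j}D(w^j)$. This is zero for $j=1$, and for $j\ge2$ it is exactly what $g_j$ adds. Hence Eq. (3) holds.

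Eq. (2) holds if $|g_j|\le\frac12e^{-\lambda}$ for every $j$ and every type, because then

$$\int_{t_j}^1W_{j+1}\,dt_{j+1}\le\Big(1+\tfrac12e^{-\lambda}\Big)(1-e^{-\lambda})\,\lambda^je^{-\lambda t_j}\le\Big(1-\tfrac12e^{-\lambda}\Big)\lambda^je^{-\lambda t_j}\le W_j.$$

Since $\mu_j\ge s$ and $t_j\le1$, Lemmas 2 and 3 give

$$2e^{\mu_j}|g_j|\le B_j:=32\,s^3j^5\Big(\frac s{\mu_j}\Big)^je^{2\mu_j-s+2j/s}\max\{\kappa_j,\kappa_j^j\}.$$

It remains to show that $B_j\le1$ for all $j\ge2$.

- If $j\le100s$, then $\kappa_j\le10^4s^4/l\le1$. Hence $B_j=O(s^{12}e^s/l)=O(s^{12}l^{-\xi})$, which tends to zero.
- If $j>100s$, we bound the minimum in $\kappa_j$ by the geometric mean and get $\kappa_j\le js\sqrt{k_0/l}\le j/s^2\le j/(100s)$. The last expression exceeds one, so

$$B_j\le32j^8\Big(\frac{2e^2s}j\Big)^j\Big(\frac j{100s}\Big)^j\le32j^8(0.15)^j\le1.$$

Thus $\nu$ is forgeable for large $l$.

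*The information.* Let $n'=(1-\xi)^2(m-1)\,s\ln k/\epsilon$, which is at least $(m-1)s$. We apply Lemma 1 with $\lambda_m=n'-(m-1)s$. Then $L\ge n'$, and

$$\mathbb E[L-n']\le(m-1)\sum_{j\ge2}\beta_j\frac j2\le\frac{m-1}s\le\frac{n'}{s^2}.$$

So $L\le n'/(1-\xi)$ with probability $1-o(1)$.

Let $I_z\in[0,\ln k]$ be the mutual information of $R_z$. It is zero for strata of any class $j$, and it is $H(f(Y))$ for $R_f$. Entropy is at least the negative logarithm of the collision probability, so Jensen's inequality gives $\mathbb E\,H(f(Y))\ge-\ln(1/k_0+1/l)$. Therefore, for $z<m$,

$$\mathbb E\,I_z\ge(1-\beta)(\ln k_0-k_0/l)=(1-o(1))\ln k.$$

By Markov's inequality applied to $\sum_{z<m}(\ln k-I_z)$, we have $\sum_{z<m}I_z\ge(1-\xi)(m-1)\ln k$ with probability $1-o(1)$. When both events occur, $I(P)=s\sum_{z<m}I_z/L\ge\epsilon$.

Finally, $n\le(1-\xi)n'$ because $(1-\xi)^4\ge1-\eta$. By Lemma 1, the expected power against $P$ is at most $\alpha+1/(\xi^2n')=\alpha+o(1)$. As $I(P)\ge\epsilon$ with probability $1-o(1)$, the claim follows. $\square$

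## 4 Optimal Robust Testing

We now show that Theorem 1 cannot be improved. For a distribution $P$, let $P_z$ be the law of $(X,Y)$ given $Z=z$ and let $I_z$ be its mutual information. With $s_z=nP(Z=z)$, we have $nI(P)=\sum_zs_zI_z$. We call $z$ *heavy* if $s_z>K\ln m$ and *light* otherwise, where $K$ is the constant from Lemma 4 below.

Both of our tests have two phases. They use the first phase to commit to the observations that they will read in the second. For the analysis, we use a representation familiar from bandits (Lattimore and Szepesvári, 2020). Given the first phase, we equip each stratum with an independent infinite *tape* of i.i.d. outcomes, and each later visit reads the next entry. The tape has law $p_z\otimes q_z$ under an adaptive null, and law $P_z$ under i.i.d. sampling. The sampling rule only decides how much of each tape we see.

### 4.1 Heavy Strata

Heavy strata almost never deliver fewer observations than we committed to. We can therefore simulate an i.i.d. sample from them, similar to the use of queues by Seyfried et al. (2025).

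**Lemma 4.** *There is a constant $K$ such that, for every $\epsilon'>0$ and $n\ge K\max\{1,\ n^*_{\rm iid}(\epsilon'/2),\ \ln k/\epsilon'\}$, some test on $n$ samples has level at most $\delta/2$ and power at least $1-\delta$ whenever $\sum_{z\text{ heavy}}s_zI_z\ge n\epsilon'$.*

**Proof:** Let $n_0=\lfloor n/6\rfloor\ge n/12$ and $\tau=(K/24)\ln m$. For large $K$, majority voting gives a test $\psi$ on $n_0$ i.i.d. samples with gap $\epsilon'/2$ and both errors at most $\delta/4$.

Let $c_z$ count the visits to $z$ among the first $n_0$ observations, and let $A=\{z:c_z\ge\tau\}$. Draw $n_0$ labels independently with probabilities $c_z/n_0$. To a label $z\in A$, attach the next unused outcome of stratum $z$ among the following $5n_0$ observations. To any other label, attach a fixed pair $(x,y)$. If a stratum runs out of outcomes, accept. Otherwise, apply $\psi$.

Given the first phase, reading from the tapes would yield an i.i.d. sample from a distribution $\hat P$. Our test agrees with $\psi$ on this sample unless it runs out, in which case it accepts. Under an adaptive null, $\hat P$ is conditionally independent, so the level is at most $\delta/4$.

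Under the alternative, $I(\hat P)=\sum_{z\in A}c_zI_z/n_0$. We bound four bad events.

- A given heavy stratum is not in $A$. Since $\mathbb E\,c_z>2\tau$, the Chernoff bound gives probability at most $e^{-\tau/4}$.
- The sum $\sum_{z\text{ heavy}}c_zI_z/n_0$ is below $\epsilon'/2$. It is an average of $n_0$ i.i.d. variables in $[0,\ln k]$ with mean at least $\epsilon'$. Chebyshev's inequality gives probability at most $4\ln k/(n_0\epsilon')\le48/K$.
- A given stratum is in $A$ and is drawn as a label more than $2c_z$ times. The Chernoff bound gives probability at most $e^{-\tau/3}$.
- A given stratum is in $A$ and has fewer than $2c_z$ visits in the second phase. Given its total number $t$ of visits in both phases, this requires $t\ge\tau$ and $c_z>t/3$, where $c_z$ is hypergeometric with mean $t/6$. Hoeffding's inequality gives probability at most $e^{-\tau/18}$.

If none of these occurs, no stratum runs out and $I(\hat P)\ge\epsilon'/2$. The type II error is thus at most $3me^{-\tau/18}+48/K+\delta/4$, which is at most $\delta$ for large $K$. $\square$

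### 4.2 Light Strata

Some light strata will run out, and we have to charge for that. We measure dependence by the squared distance

$$\Delta(R)=\sum_{x,y}\big(R(x,y)-R_X(x)R_Y(y)\big)^2,$$

and write $\Delta_z=\Delta(P_z)$. As in Canonne et al. (2018), four outcomes give an unbiased estimate. We use

$$T=\mathbf 1\{y_1=y_3\}\big(\mathbf 1\{x_3=x_1\}-\mathbf 1\{x_3=x_2\}-\mathbf 1\{x_4=x_1\}+\mathbf 1\{x_4=x_2\}\big).$$

We have $|T|\le2$. Taking expectations term by term shows that $\mathbb E\,T=\Delta(R)$ for i.i.d. outcomes from $R$.

A stratum fails to deliver four outcomes with probability roughly $e^{-s_z}$. Its dependence should thus become visible once $s_z$ exceeds $\ln(1/\Delta_z)$. The next lemma bounds the information that can be hidden until then.

**Lemma 5.** *Let $R$ have mutual information $I$ and $\Delta=\Delta(R)>0$. Then*

$$I\le3(kl\Delta)^{1/4}\ln k\qquad\text{and}\qquad I\ln(1/\Delta)\le\ln k\,(\ln l+9).$$

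The proof is in the appendix. Next, we turn this into a test.

**Lemma 6.** *For every $\eta\in(0,1/4]$ there is a $C$ such that, for $m\ge(kl)^C$ and $n\ge m$, some test on $\lceil(1+2\eta)n\rceil$ samples has level at most $\delta/2$ and power at least $1-\delta$ whenever*

$$\sum_{z\text{ light}}s_zI_z\ge\frac{m\ln k\,(\ln l+C)}{1-2\eta}.\tag{5}$$

**Proof:** Draw independent phase lengths $\mathrm{Poi}(\eta n)$ and $\mathrm{Poi}(n)$, and accept if their sum exceeds the sample size. This happens with probability at most $2/(\eta^2n)$.

Let $c_z$ count the visits to $z$ in the first phase. Let $T_z$ be the statistic $T$ on the first four outcomes of $z$ in the second phase, and set $T_z=-2$ if there are fewer than four. Define

$$U_j=\sum_{z:\,c_z\ge j}T_z,\qquad 1\le j\le J:=\Big\lfloor\frac{\ln m}{3\ln(1/\eta)}\Big\rfloor.$$

We reject if $U_j\ge m^{2/3}$ for some $j$. By taking $C$ large, we ensure that $m$ is large and $kl\le e^{J/4}$. Implied constants below may depend on $\eta$.

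*Level.* Each $T_z$ is at most the value of $T$ on the first four entries of the tape. Under an adaptive null and given the first phase, these values are independent with mean zero. By Chebyshev's inequality, the level is at most $4Jm^{-1/3}\le\delta/2$.

*Power.* We first ignore the cap on the sample size. Under i.i.d. sampling, strata and phases are then independent, so $\operatorname{Var}U_j\le4m$. If $\mathbb E\,U_j\ge2m^{2/3}$ for some $j$, the type II error, including the cap, is at most $4m^{-1/3}+2/(\eta^2n)\le\delta$. We therefore assume that $\mathbb E\,U_j<2m^{2/3}$ for all $j$, and show that Eq. (5) fails.

The generating function of the Poisson distribution gives

$$\Pr(c_z\ge j)\le\eta^je^{(1-\eta)s_z},\qquad \Pr(\mathrm{Poi}(s_z)\le3)\le\eta^{-3}e^{-(1-\eta)s_z}.$$

Hence a stratum enters $U_j$ and then runs out with probability at most $\eta^{j-3}$, whatever the value of $s_z$. Running out lowers $T_z$ by at most $4$. On the other hand, if $s_z\ge j$, then

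$$\Pr(c_z\ge j)\ge\Pr(\mathrm{Poi}(\eta j)=j)\ge\frac{\eta^je^{(1-\eta)j}}{ej}.$$

Together, these bounds give

$$\mathbb E\,U_j\ge\eta^j\Big(\frac{e^{(1-\eta)j}}{ej}\sum_{z:\,s_z\ge j}\Delta_z-4\eta^{-3}m\Big).$$

Since $m^{2/3}\le\eta^jm$, we conclude that

$$\sum_{z:\,s_z\ge j}\Delta_z\le17\eta^{-3}j\,e^{-(1-\eta)j}\,m\qquad(1\le j\le J).\tag{6}$$

Strata with $s_z<1$ contribute at most $m\ln k$ to the left side of Eq. (5). For any other light stratum, let $j(z)=\min\{\lfloor s_z\rfloor,J\}$. Then $s_z=O(j(z))$, because $K\ln m=O(J)$. We distinguish three cases.

- Suppose $\Delta_z>e^{-(1-2\eta)j(z)}$. By Eq. (6), there are $O(je^{-\eta j}m)$ such strata with $j(z)=j$. In total they contribute $O\big(\sum_jj^2e^{-\eta j}\,m\ln k\big)=O(m\ln k)$.
- Suppose $\Delta_z\le e^{-(1-2\eta)j(z)}$ and $j(z)=J$. Then $kl\Delta_z\le e^{-J/4}$, and Lemma 5 gives $s_zI_z=O(Je^{-J/16}\ln k)=O(\ln k)$.
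- Suppose $\Delta_z\le e^{-(1-2\eta)j(z)}$ and $j(z)<J$. Then either $I_z=0$ or $s_z\le1+\ln(1/\Delta_z)/(1-2\eta)$. Lemma 5 gives $s_zI_z\le\ln k+\ln k\,(\ln l+9)/(1-2\eta)$.

Summing over the strata contradicts Eq. (5) if $C$ is large enough. $\square$

### 4.3 Sample Complexity

We can now state the full result. Recall that $\Phi=m\ln k\ln l/\epsilon$.

**Theorem 2.** *Let $2\le k\le l$, $m\ge2$ and $0<\epsilon\le1/10$.*

*(a) There are constants $c_1,c_2>0$, depending only on $\delta$, such that*

$$c_1\big(n^*_{\rm iid}(\epsilon)+\Phi\big)\le n^*(\epsilon)\le c_2\big(n^*_{\rm iid}(\epsilon/4)+\Phi\big).$$

*(b) For every $\zeta>0$ there is a $C'$ such that, if $l\ge C'$ and $m\ge(kl\ln(1/\epsilon))^{C'}$, then*

$$(1-\zeta)\,\Phi\le n^*(\epsilon)\le(1+\zeta)\,\Phi.$$

**Proof:** The lower bound in (a) follows from $n^*\ge n^*_{\rm iid}$, from Theorem 1 with $\eta=1/4$ if $l\ge l_0$, and from Eq. (4) if $l<l_0$. The lower bound in (b) follows from Theorem 1, since $l$ and $m$ are large.

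For the upper bounds, fix $\eta\in(0,1/4]$ and $\sigma\in(0,1/2]$, and take $C$ from Lemma 6. Suppose first that $m\ge(kl)^C$, and let $n$ be the least integer with

$$n\ge\max\Big\{\frac{m\ln k\,(\ln l+C)}{(1-\sigma)(1-2\eta)\,\epsilon},\ \ K\,n^*_{\rm iid}(\sigma\epsilon/2),\ \ \frac{K\ln k}{\sigma\epsilon}\Big\}.\tag{7}$$

We run the test of Lemma 4 with $\epsilon'=\sigma\epsilon$ and the test of Lemma 6 on the same data, and reject if either does. This test is robust. If $I(P)\ge\epsilon$, then either the heavy strata contribute at least $n\sigma\epsilon$ to $\sum_zs_zI_z$, or Eq. (5) holds. Hence $n^*(\epsilon)\le\lceil(1+2\eta)n\rceil$.

With $\eta=1/4$ and $\sigma=1/2$, this proves (a) for $m\ge(kl)^C$. If $m<(kl)^C$, the light strata contribute at most $Km\ln m\ln k\le2CK\epsilon\Phi$. This is at most $n\epsilon/2$ once $n\ge4CK\Phi$, so Lemma 4 with $\epsilon'=\epsilon/2$ suffices on its own.

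For (b), choose $\sigma=\eta$ small in terms of $\zeta$. For large $C'$, the first term in Eq. (7) is at most $(1+O(\eta))\Phi$, with an absolute implied constant. The second is at most $\Phi$ by Eq. (1), and the third is at most $\Phi$ because $m$ is large. $\square$

### 4.4 Discussion

The product of logarithms has a simple reading. A stratum with mutual information $I$ can have $\Delta$ of order $e^I/(kl)$. The test of Lemma 6 sees it only when $\Delta$ exceeds roughly $e^{-s}$, the probability that a stratum with $s$ expected visits gets none. Until then, the stratum accumulates about $I(\ln(kl)-I)$ nats. Over $I\le\ln k$, the maximum is $\ln k\ln l$, and Theorem 1 shows that no other test does better.

The empirical bound $35+2|\mathcal X||\mathcal Y|^{2/3}(|\mathcal Z|+1)$ of Marx and Vreeken concerns the type I error on uniform i.i.d. data, and we do not contradict it. Theorem 2 shows how far a bound of this shape can be pushed for a test that is both robust and powerful. For fixed $\epsilon$, the factor $|\mathcal Z|$ cannot be reduced. For large $|\mathcal Z|$, the factor $|\mathcal X||\mathcal Y|^{2/3}$ can be reduced to $\ln|\mathcal X|\ln|\mathcal Y|$, and no further. For example, with constant $\epsilon$ and $k=l=m^{1/20}$, Eq. (1) gives $n^*_{\rm iid}=o(m)$, whereas $n^*=\Theta(m\ln^2m)$.

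Three limitations remain. First, the lower bound is a worst case over sampling rules, which may depend on the laws $p_z$ and $q_z$. It says nothing about a rule that is known to the analyst. Second, we require power only on i.i.d. data. This strengthens the lower bound, and some restriction is needed for the upper bound, since a sampler could simply avoid the dependent strata. Third, the constants $l_0$ and $C'$ are very large, and we did not optimize them.

## 5 Conclusion

We studied conditional independence tests that remain valid when the conditioning variable is sampled adaptively, a guarantee that sequential compression provides through no-hypercompression. By forging dependent samples from conditionally independent sources, we showed that for $\epsilon\le1/10$ all such tests need $\Omega(|\mathcal Z|\ln|\mathcal X|\ln|\mathcal Y|/\epsilon)$ samples. Up to constant factors in the sample size and the gap, this is the only cost beyond that of i.i.d. testing. In the regime of Theorem 2(b), the leading constant is one.

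We leave open the exact constant when $|\mathcal Z|$ is only polynomial in $|\mathcal X||\mathcal Y|$, and the sample complexity for sampling rules with short memory.

## A Extended Theory

### A.1 Proof of Lemma 2

**Proof:** Fix $w^{j-1}$, and let $\mathbb E'$ denote expectation under the posterior, which has density $r(w^{j-1})/M_\gamma(w^{j-1})$ with respect to the prior. Under the posterior, $p$ and $q$ are independent Dirichlet vectors, each with parameter sum $A=\gamma+j-1$. Let $\bar p$ and $\bar q$ be their means. The second moments are

$$\mathbb E'[p(x)p(x')]=\bar p(x)\,\frac{A\bar p(x')+\mathbf 1\{x=x'\}}{A+1}.$$

Hence $u_{x'}=(A+1)p(x')-A\bar p(x')$ satisfies

$$\mathbb E'[p(x)u_{x'}]=\bar p(x)\mathbf 1\{x=x'\},\qquad \sum_{x'}|u_{x'}|\le2A+1.$$

Define $v_{y'}$ from $q$ in the same way, and set

$$g=\sum_{x',y'}\varphi\big(w^{j-1},(x',y')\big)\,u_{x'}v_{y'}.$$

Then $|g|\le(2A+1)^2\max|\varphi|$, which gives the stated bound. For $w_j=(x,y)$, independence gives

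$$\mathbb E[g\,r(w^j)]=M_\gamma(w^{j-1})\,\mathbb E'[g\,p(x)q(y)]=M_\gamma(w^{j-1})\,\bar p(x)\bar q(y)\,\varphi(w^j)=M_\gamma(w^j)\,\varphi(w^j).\qquad\square$$

### A.2 Proof of Lemma 3

**Proof:** Let $\gamma=js$, and let $\rho$ be the number of positions $i$ at which $y_i$ repeats an earlier value. If $\rho=0$, then $D(w^j)=0$. So let $1\le\rho\le j$.

If $y_i$ has $b_i$ earlier occurrences, then

$$\mathbb E\,q(y^j)=\prod_{i=1}^j\frac{\gamma/l+b_i}{\gamma+i-1}\ge e^{-j^2/\gamma}\,l^{-j}(1+l/\gamma)^\rho,$$

where $j^2/\gamma=j/s$. The same bound holds for $x^j$, with $k_0$ in place of $l$ and the number of repeats in $x^j$ in place of $\rho$.

Suppose first that some function maps each $y_i$ to $x_i$. Then $\mathbb E_fR_f(w^j)=(k_0l)^{-j}k_0^\rho$, and $x^j$ has at least $\rho$ repeats. Therefore

$$\frac{|D(w^j)|}{M_\gamma(w^j)}\le e^{2j/s}\Big(\frac{k_0}{(1+k_0/\gamma)(1+l/\gamma)}\Big)^\rho.$$

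If there is no such function, then $|D(w^j)|=(k_0l)^{-j}$, and the ratio is at most $e^{2j/s}\big(1/(1+l/\gamma)\big)^\rho$.

In both cases, the base of the power is at most $\min\{\gamma^2/l,k_0\}=\kappa_j$. Finally, $\kappa_j^\rho\le\max\{\kappa_j,\kappa_j^j\}$. $\square$

### A.3 Proof of Lemma 5

**Proof:** Let $Q=R_X\otimes R_Y$, and let $\tau$ be the total variation distance between $R$ and $Q$. By the Cauchy–Schwarz inequality, $\tau\le\sqrt{kl\Delta}$.

As $R$ and $Q$ have the same marginal on $\mathcal Y$, there is a coupling with $(X,Y)\sim R$, $(X',Y)\sim Q$ and $\Pr(X\ne X')=\tau$. The binary entropy satisfies $h(\tau)\le2\sqrt\tau\ln2$, so Fano's inequality gives

$$I=H(X'\mid Y)-H(X\mid Y)\le H(X'\mid X)\le h(\tau)+\tau\ln k\le3\sqrt\tau\,\ln k.$$

This is the first claim.

For the second claim, let $B=\{(x,y):R(x,y)>2Q(x,y)\}$ and $b=R(B)$. The cells outside $B$ contribute at most $\ln2$ to $I=\sum R\ln(R/Q)$. On $B$ we have $R<2(R-Q)$, so $\sum_BR^2\le4\Delta$. If $b>0$, Jensen's inequality for the distribution $R/b$ on $B$ gives

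$$\sum_BR\ln R\le b\ln\frac{4\Delta}b,\qquad \sum_BR\ln\frac1{R_X}\le b\ln\frac kb,\qquad \sum_BR\ln\frac1{R_Y}\le b\ln\frac lb.$$

With $\ln_+=\max\{\ln,0\}$, we obtain

$$I\le\ln2+b\ln(4kl\Delta)+3b\ln(1/b)\le\ln_+(kl\Delta)+4.$$

The final bound also holds if $b=0$. Setting $v=\ln_+(1/(kl\Delta))$, we can rewrite it as

$$\ln(1/\Delta)=\ln(kl)-\ln_+(kl\Delta)+v\le\ln(kl)+4-I+v.$$

Since $k\le l$, the function $I\mapsto I(\ln(kl)+4-I)$ is increasing on $[0,\ln k]$, and hence at most $\ln k\,(\ln l+4)$. By the first claim, $Iv\le3ve^{-v/4}\ln k\le5\ln k$. Adding the two bounds gives the second claim. $\square$
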